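# Comparing Decidable Sets of Errors in the Learning of Partial Recursive Functions

Claude

*Autonomous unpublished manuscript*

## I. Introduction

It has been known since the work of Gold [7] that no algorithm learns every computable function in the limit. More can be learned if the final program may be wrong on finitely many inputs [2], and each additional permitted error helps [3]. Infinite error sets of small density were considered in [10,12]. Gasarch, Sitaraman, Smith and Velauthapillai [6] asked instead that the errors form a set from a prescribed class, such as the regular sets. Their main theorem gives a sufficient condition, based on immunity, for one class to permit more learning than another. Here we remove the immunity hypothesis and look for conditions that are also necessary.

As in [6], the objects to be learned are *partial* recursive functions. Fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$ and let $K=\{k\mid \varphi_k(k)\text{ is defined}\}$. A *text* for $\psi$ is an infinite sequence of pairs and pause symbols whose pairs make up the graph of $\psi$. An inductive inference machine (IIM) is a total recursive map that assigns to each finite sequence its current conjecture. This is a program, or the symbol ? before the first conjecture is made. An IIM *converges* to the program $q$ on a text if it outputs $q$ on almost all initial segments.

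Write $\psi(x)\simeq\theta(x)$ if the two sides are both undefined or are defined and equal. Put
$$\mathrm{Diff}(\psi,\theta)=\{x\mid \psi(x)\not\simeq\theta(x)\},\qquad \mathrm{Err}(\psi,\theta)=\mathrm{Diff}(\psi,\theta)\cap\mathrm{dom}\,\psi .$$
Call $S$ an *error set* of $q$ for $\psi$ if $\mathrm{Err}(\psi,\varphi_q)\subseteq S\subseteq \mathrm{Diff}(\psi,\varphi_q)$. Thus $\varphi_q$ extends $\psi$ outside $S$ and differs from $\psi$ throughout $S$.

Two criteria of success are mentioned in [6]. Let $\mathcal A$ be a class of sets. Under the *basic* criterion, a set of functions is in $EX^{\mathcal A}$ if some IIM, on every text for every member, converges to a program with an error set in $\mathcal A$. The *strong* criterion demands equality outside the error set, so that $\mathrm{Diff}(\psi,\varphi_q)$ itself must lie in $\mathcal A$. We denote the resulting class by $\overline{EX}^{\mathcal A}$. Clearly $\overline{EX}^{\mathcal A}\subseteq EX^{\mathcal A}$. A subscript $n$ limits the IIM to $n$ mind changes, and $\subset$ denotes proper inclusion.

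Theorem 2 of [6] says that $EX^{\mathcal A}\subset EX^{\mathcal B}$ whenever $\mathcal A\subseteq\mathcal B$ and $\mathcal B$ contains an infinite recursive set $L$ that is *$\mathcal A$-fvimmune*. This means that $\mathcal A$ contains no finite variant of any infinite subset of $L$. We know of no later improvement of that theorem.

We first weaken its hypothesis (Theorem 1). It follows that, for classes of recursive sets with $\mathcal B$ closed under finite variation, $EX^{\mathcal A}\subseteq EX^{\mathcal B}$ if and only if $\mathcal A\subseteq\mathcal B$. This separates the linear from the context free error sets, where no immune language exists. It also shows that $EX^{P}=EX^{NP}$ if and only if $P=NP$.

Our main result, Theorem 5, concerns the strong criterion and needs no closure assumption. For every class $\mathcal A$ of recursive sets and every class $\mathcal B$ of recursively enumerable (r.e.) sets, $\overline{EX}^{\mathcal A}\subseteq\overline{EX}^{\mathcal B}$ holds exactly when one algorithm, with oracles for $K$ and for an arbitrary $S\in\mathcal A$, finds a finite change that carries $S$ into $\mathcal B$. When $\mathcal B$ lies within a uniformly recursive family, this condition is also necessary under the basic criterion. We then treat bounded mind changes, for classes of recursive sets, and teams, for classes within a uniformly recursive family.

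Several of our tools are borrowed. Self describing functions and the search for mind changes come from [3,6], and the proof of Theorem 1 follows the outline of the proof in [6]. Locking sequences are due to the Blums [2]. Finite patching is how Case and Smith [3] showed that a program known to have exactly $n$ errors can be repaired. Our condition resembles Angluin's tell-tale condition [1] in depending on a finite part of each set. Recently Cipriani, Ritter and San Mauro [4] compared criteria for learning r.e. sets up to an equivalence relation, mostly for learners that need not be computable. Their criteria differ from those studied here.

## II. Inference with a decidable set of errors

We identify words with natural numbers through a recursive bijection, and we use the standard facts of recursion theory in [9]. The set of pairs in a finite sequence $\sigma$ is its *content*. One set of functions serves as the witness throughout this section.

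**Definition:** For a class $\mathcal A$, let $\mathcal C_{\mathcal A}$ be the set of partial recursive $\psi$ such that $\psi(0)$ is defined and $\mathrm{Diff}(\psi,\varphi_{\psi(0)})\in\mathcal A$.

An IIM that waits for $\psi(0)$ and outputs it shows that $\mathcal C_{\mathcal A}\in\overline{EX}_0^{\mathcal A}$. We begin with the case of a single new error set.

**THEOREM 1.** Let $L$ be recursive. Let $\mathcal A$ be any class that contains no finite variant of $L$ and no finite variant of a nonrecursive r.e. subset of $L$. Then $\mathcal C_{\{L\}}\notin EX^{\mathcal A}$. Hence, if $\mathcal A\subseteq\mathcal B$ and $L\in\mathcal B$, then $EX^{\mathcal A}\subset EX^{\mathcal B}$ and $\overline{EX}^{\mathcal A}\subset\overline{EX}^{\mathcal B}$.

*Proof:* Suppose $M$ witnesses $\mathcal C_{\{L\}}\in EX^{\mathcal A}$. By the recursion theorem, the program $e$ described next may use its own index. Set $\varphi_e(0)=e$ if $0\notin L$, and $\varphi_e(0)=e+1$ otherwise. Set $\varphi_e(x)=2$ for all nonzero $x\in L$. The other values are defined in stages, together with sequences $\sigma_s$. Let $\sigma_0$ consist of the pair $(0,e)$, and let $f_s$ be the content of $\sigma_s$.

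*Begin Stage $s$.* Let $q=M(\sigma_s)$. Let $\theta_s$ be the restriction of $\varphi_q$ to the points outside $L\cup\mathrm{dom}\,f_s$, or the empty function if $q={?}$. Enumerate $\theta_s$ into $\varphi_e$. At the same time, search for a finite sequence $\rho$ with $M(\sigma_s\rho)\neq q$ whose content is single valued and consists of pairs from $\theta_s$ and pairs $(x,0)$ or $(x,1)$ with $x\in L-\mathrm{dom}\,f_s$.

If such a $\rho$ is found, stop enumerating, and add to $\varphi_e$ the pairs of $\rho$ whose arguments are outside $L$. Let $\sigma_{s+1}$ be $\sigma_s\rho$ followed by all pairs added to $\varphi_e$ during this stage.

*End Stage $s$.*

At the start of stage $s$, the part of $\varphi_e$ defined so far coincides with $f_s$ outside $L$. Also, $f_s$ takes only the values 0 and 1 on $L-\{0\}$. If every stage ends, the $\sigma_s$ therefore form a text for a member of $\mathcal C_{\{L\}}$ on which $M$ diverges. So some stage $s$ never ends.

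Let $h$ be any partial recursive $\{0,1\}$-valued function with domain contained in $L-\mathrm{dom}\,f_s$, and put $\psi=f_s\cup\theta_s\cup h$. Then $\mathrm{Diff}(\psi,\varphi_e)=L$, so $\psi\in\mathcal C_{\{L\}}$. Since the search fails, $M$ keeps the output $q$ on any text for $\psi$ that begins with $\sigma_s$. So $q$ is a program with an error set for $\psi$ in $\mathcal A$. Outside $L\cup\mathrm{dom}\,f_s$ we have $\psi\simeq\varphi_q$.

Let $W=L\cap\mathrm{dom}\,\varphi_q$. For $x\in W-\mathrm{dom}\,f_s$, put $h(x)=1$ if $\varphi_q(x)=0$, and $h(x)=0$ otherwise. The rest of $h$ depends on $W$.

*Case 1. $W$ is not recursive.* Leave $h$ undefined elsewhere. Outside $\mathrm{dom}\,f_s$, both $\mathrm{Err}(\psi,\varphi_q)$ and $\mathrm{Diff}(\psi,\varphi_q)$ coincide with $W$. So every error set is a finite variant of $W$.

*Case 2. $W$ is recursive.* Put $h(x)=0$ on the rest of $L-\mathrm{dom}\,f_s$. This $h$ is partial recursive. Outside $\mathrm{dom}\,f_s$, both sets now coincide with $L$. So every error set is a finite variant of $L$.

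In neither case does $\mathcal A$ contain an error set, a contradiction. ☒

An infinite $\mathcal A$-fvimmune recursive set satisfies the hypothesis, so Theorem 1 contains Theorem 2 of [6]. For a class of recursive sets, the hypothesis says only that no finite variant of $L$ belongs to the class.

**COROLLARY 2.** Let $\mathcal A$ and $\mathcal B$ be classes of recursive sets, with $\mathcal B$ closed under finite variation. Then $EX^{\mathcal A}\subseteq EX^{\mathcal B}$ if and only if $\mathcal A\subseteq\mathcal B$. The same holds for $\overline{EX}$.

*Proof:* If $\mathcal A\subseteq\mathcal B$, the inclusions are trivial. If $L\in\mathcal A-\mathcal B$, then $\mathcal C_{\{L\}}\in\overline{EX}_0^{\mathcal A}-EX^{\mathcal B}$ by Theorem 1. ☒

**COROLLARY 3.** $EX^{LINEAR}\subset EX^{CONTEXT\ FREE}$.

*Proof:* The linear languages are closed under finite variation. The language $\{a^ib^ia^jb^j\mid i,j\ge1\}$ is context free but not linear, by the pumping lemma for linear languages [8]. ☒

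Immunity cannot yield Corollary 3. By the pumping lemma, every infinite context free language includes an infinite linear language of the form $\{uv^iwx^iy\mid i\geq 0\}$.

**COROLLARY 4.** $EX^P=EX^{NP}$ if and only if $P=NP$. For all $k\ge1$, $EX^{NTIME(n^k)}\subset EX^{NTIME(n^{k+1})}$.

*Proof:* Apply Corollary 2, together with Cook's theorem [5] that $NTIME(n^k)\subset NTIME(n^{k+1})$ for $k\geq1$. ☒

The classes in [6, Theorem 2] need not be closed under finite variation, and for such classes inclusion is the wrong comparison. A learner may be able to move its error set by altering finitely many values, but it must first find out which ones. Let $\triangle$ denote symmetric difference.

**Definition:** $\mathcal A$ is *patchable into* $\mathcal B$ if there is an oracle algorithm $\Gamma$ that, for every $S\in\mathcal A$, when run with oracles $K$ and $S$, halts and lists a finite set $F$ such that $S\triangle F\in\mathcal B$.

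The algorithm receives no program for $S$. It asks finitely many questions about $S$, so the same $F$ must serve for every member of $\mathcal A$ that gives the same answers. We now come to the main result.

**THEOREM 5.** Let $\mathcal A$ be a class of recursive sets and $\mathcal B$ a class of r.e. sets. The following are equivalent.

(a) $\mathcal A$ is patchable into $\mathcal B$.

(b) $\overline{EX}^{\mathcal A}\subseteq\overline{EX}^{\mathcal B}$.

(c) $\mathcal C_{\mathcal A}\in\overline{EX}^{\mathcal B}$.

In particular, for classes of recursive sets $\mathcal A\subseteq\mathcal B$, we have $\overline{EX}^{\mathcal A}\subset\overline{EX}^{\mathcal B}$ if and only if $\mathcal B$ is not patchable into $\mathcal A$.

*Proof:* Let $K_t$ be the part of $K$ enumerated in $t$ steps. Let $\varphi_{p,t}$ be the part of $\varphi_p$ computed within $t$ steps on arguments at most $t$.

*(a) implies (b).* Let $\Gamma$ witness (a), and let $M$ identify some set of functions in the sense of $\overline{EX}^{\mathcal A}$. We describe a new IIM. After $t$ inputs, let $f_t$ be the data seen and $p_t$ the conjecture of $M$. If $p_t$ is a program, put $S_t=\mathrm{Diff}(f_t,\varphi_{p_t,t})$ and run $\Gamma$ for $t$ steps with oracles $K_t$ and $S_t$. If no finite set is obtained, keep the previous output. If $F$ is obtained, output a program that follows $\varphi_{p_t}$ outside $F$ and on $x\in F$ gives
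$$\begin{cases} f_t(x)\text{, possibly undefined,}&\text{if }x\in S_t,\\ f_t(x)+1&\text{if }x\notin S_t\text{ and }f_t(x)\text{ is defined},\\ 0&\text{otherwise.}\end{cases}$$
The index of this program is computed from $p_t$ and this finite table alone.

Suppose that $M$ converges to $p$ on a text for $\psi$, and that $S=\mathrm{Diff}(\psi,\varphi_p)\in\mathcal A$. Then $S_t$ converges pointwise to $S$, and $K_t$ to $K$. For large $t$ the simulated computation is therefore the true computation of $\Gamma$, and $F$ and the table have settled. The final program agrees with $\psi$ on $F\cap S$ and differs from it on $F-S$. So it differs from $\psi$ exactly on $S\triangle F\in\mathcal B$.

*(b) implies (c)*, because $\mathcal C_{\mathcal A}\in\overline{EX}^{\mathcal A}$.

*(c) implies (a).* Let $M$ witness (c). We shall extract $\Gamma$ from $M$. The idea is to force $M$ into a conjecture that is undefined beyond some bound, and to which it keeps whichever later points receive the value 0. From then on its errors beyond the bound are out of its control.

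For each number $a$ we describe a program $e$. By the recursion theorem with parameters, $e$ is obtained effectively from $a$ and may use its own index. The program treats $\varphi_a$ as the characteristic function of a set $S_a$. To *test* $y$ is to compute $\varphi_a(y)$, and to regard $y$ as a member of $S_a$ just when the result is 1. If a test diverges, the construction goes no further.

Before stage $s$ we have a sequence $\sigma_s$ with content $f_s$, a bound $n_s$, and the part $g_s$ of $\varphi_e$ defined so far. There are also finitely many *markers* $x_0,x_1,\ldots$ below $n_s$, each with an associated value $v_k$. We maintain the following condition.

$(*)$ All $y<n_s$ have been tested, $f_s$ and $g_s$ are functions defined only below $n_s$, and $\mathrm{Diff}(f_s,g_s)=\{y<n_s\mid y\in S_a\}$.

To *fill* $y$ is to test it, append $(y,0)$ to the sequence being built, and set $\varphi_e(y)=0$ if $y\notin S_a$. If $y\in S_a$, then $\varphi_e(y)$ is left undefined.

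*Begin program $e$.* Test 0, and set $\varphi_e(0)=e$ if $0\notin S_a$. Let $n_0=1$, and let $\sigma_0$ consist of $(0,e)$. Execute the stages in order.

*Begin Stage $s$.* Let $q=M(\sigma_s)$. Dovetail two searches, the second only if $q$ is a program.

1. Look for a finite sequence $\rho$ of pauses and pairs $(y,0)$ with $y\ge n_s$ such that $M(\sigma_s\rho)\ne q$.
2. Look for an $x\ge n_s$ such that $\varphi_q(x)$ is defined.

If search 1 succeeds first, append $\rho$ to $\sigma_s$. Choose $n_{s+1}>n_s$ above all arguments in $\rho$, and fill every $y$ with $n_s\le y<n_{s+1}$.

If search 2 succeeds first, put $n_{s+1}=x+1$ and fill every $y$ with $n_s\le y<x$. Make $x$ the next marker $x_k$, with $v_k=\varphi_q(x)$. Test $x$, and set $\varphi_e(x)=v_k+1$ if $x\in S_a$.

In either case, finish as follows. For each marker $x_k$ with $k\in K_s$, append $(x_k,v_k)$, and set $\varphi_e(x_k)=v_k$ if $x_k\notin S_a$. Append a pause and call the resulting sequence $\sigma_{s+1}$.

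*End Stage $s$.*

*End program $e$.*

Condition $(*)$ is clear at 0 and at filled points. At a marker outside $S_a$, the two functions are both undefined or both equal to $v_k$. At a marker in $S_a$, the value of $g_s$ is $v_k+1$, while that of $f_s$ is undefined or $v_k$. So $(*)$ is preserved.

Call $(a,s)$ *final* if the construction for $a$ reaches stage $s$ and neither search at that stage ever succeeds.

*Claim 1. If $\varphi_a$ is the characteristic function of some $S\in\mathcal A$, then $(a,s)$ is final for some $s$.*

Suppose not. No test diverges, so every stage ends. The $\sigma_s$ then form a recursive text for a partial recursive $\psi$ with $\psi(0)=e$. By $(*)$, $\mathrm{Diff}(\psi,\varphi_e)=S$. Hence $\psi\in\mathcal C_{\mathcal A}$, and on this text $M$ converges to a program $q$ with $\mathrm{Diff}(\psi,\varphi_q)\in\mathcal B$.

Each stage ended by search 1 produces a change of output on the text. So almost every stage ends by search 2, with conjecture $q$. There are thus infinitely many markers, the map $k\mapsto x_k$ is recursive, and $v_k=\varphi_q(x_k)$ for almost all $k$. Now $\psi(x_k)=v_k$ if $k\in K$, and $\psi(x_k)$ is undefined otherwise. For almost all $k$, then,
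$$k\notin K\iff x_k\in\mathrm{Diff}(\psi,\varphi_q).$$
Since the members of $\mathcal B$ are r.e., the complement of $K$ is r.e. This contradiction proves Claim 1.

*Claim 2. Let $(a,s)$ be final, where $a$ is arbitrary. Let $S$ be any member of $\mathcal A$ that agrees with the tests below $n_s$. Then $q=M(\sigma_s)$ is a program, and $S\triangle F\in\mathcal B$ for*
$$F=\{y<n_s\mid f_s(y)\not\simeq\varphi_q(y)\}\ \triangle\ \{y<n_s\mid \varphi_a(y)=1\}.$$

Put $\psi=f_s\cup\{(y,0)\mid y\in S,\ y\ge n_s\}$, a partial recursive function. Since stage $s$ never ends, $\varphi_e=g_s$, which is undefined from $n_s$ on. With $(*)$ this gives $\mathrm{Diff}(\psi,\varphi_e)=S$, so $\psi\in\mathcal C_{\mathcal A}$.

Consider a text for $\psi$ consisting of $\sigma_s$ followed by the remaining pairs and by pauses. Since search 1 fails, $M$ keeps the output $q$ after $\sigma_s$. So $q$ is a program and $\mathrm{Diff}(\psi,\varphi_q)\in\mathcal B$. Since search 2 fails, $\varphi_q$ is undefined from $n_s$ on, and there $\mathrm{Diff}(\psi,\varphi_q)$ coincides with $S$. Below $n_s$ it coincides with $S\triangle F$, by the definition of $F$. Hence $\mathrm{Diff}(\psi,\varphi_q)=S\triangle F$, which proves Claim 2.

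It remains to describe $\Gamma$. Reaching stage $s$ is an r.e. condition on $(a,s)$, and the failure of both searches is co-r.e. So $K$ decides whether a pair is final. With oracles $K$ and $S$, the algorithm $\Gamma$ looks for a final pair whose tests below $n_s$ agree with $S$. It then uses $K$ to compute the set $F$ of Claim 2.

Let $S\in\mathcal A$. Since $S$ is recursive, Claim 1 shows that the search succeeds. Claim 2 shows that $S\triangle F\in\mathcal B$, whichever pair is found. ☒

Neither hypothesis of Theorem 5 can simply be omitted. The nowhere defined program differs from $\psi$ exactly on $\mathrm{dom}\,\psi$. So if $\mathcal B$ is the class of all r.e. sets, (b) holds for every $\mathcal A$, although the complement of $K$ has no finite variant in $\mathcal B$.

Next, the function $\langle j,y\rangle\mapsto\varphi_j(\langle j,y\rangle)$ agrees, in the sense of $\simeq$, with each $\varphi_j$ on an infinite set. So (b) also holds for every $\mathcal A$ when $\mathcal B$ is the class of all coinfinite sets, although $\mathbb N$ has no finite variant in $\mathcal B$. The same example shows that the clause about nonrecursive subsets in Theorem 1 cannot be deleted.

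Under the basic criterion a program can have several error sets. A change in the treatment of the markers deals with this for the classes that usually arise.

**Definition:** A class is *bounded* if it is contained in a family $R_0,R_1,\ldots$ for which "$x\in R_i$" is decidable from $x$ and $i$.

The language and time complexity classes named above are bounded, as is every class of finite sets.

**THEOREM 6.** Let $\mathcal A$ be a class of recursive sets and let $\mathcal B$ be bounded. If $EX^{\mathcal A}\subseteq EX^{\mathcal B}$, then $\mathcal A$ is patchable into $\mathcal B$. The converse holds if $\mathcal A$ and $\mathcal B$ are classes of finite sets closed under taking subsets.

*Proof:* Let $\mathcal B\subseteq\{R_0,R_1,\ldots\}$, and let $M$ witness $\mathcal C_{\mathcal A}\in EX^{\mathcal B}$. Use the construction of Theorem 5, but omit the step involving $K_s$ and settle each marker when it is created. If $k=\langle i,j\rangle$, let $w=v_k$ when $x_k\in R_i$, and $w=v_k+1$ otherwise. Test $x_k$, append $(x_k,w)$, and set $\varphi_e(x_k)=w$ if $x_k\notin S_a$. If $x_k\in S_a$, leave $\varphi_e(x_k)$ undefined. Then $(*)$ still holds, and $f_s$ is defined at every point below $n_s$.

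In the proof of Claim 1, for each $i$ there is now a $k=\langle i,j\rangle$ with $v_k=\varphi_q(x_k)$. The point $x_k$ lies in $R_i-\mathrm{Diff}(\psi,\varphi_q)$ or in $\mathrm{Err}(\psi,\varphi_q)-R_i$. So no $R_i$ is an error set of $q$, which is the required contradiction.

In the proof of Claim 2, $\psi$ is defined everywhere below $n_s$ and $\varphi_q$ is undefined from $n_s$ on. Hence $\mathrm{Err}(\psi,\varphi_q)=\mathrm{Diff}(\psi,\varphi_q)$, and $S\triangle F$ is the only error set. The algorithm $\Gamma$ is obtained as before.

For the converse, suppose a final program $p$ has an error set in $\mathcal A$. Then its subset $E=\mathrm{Err}(\psi,\varphi_p)$ is in $\mathcal A$. Use the simulation of Theorem 5 with $S_t=\mathrm{Err}(f_t,\varphi_{p_t,t})$, which converges pointwise to $E$, and make the new program equal to $f_t$ on $F$. The final program has the error set $E-F$. This is a subset of $E\triangle F\in\mathcal B$, so it lies in $\mathcal B$. ☒

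We give two applications in which closure under finite variation fails. For nonempty $X\subseteq\mathbb N$, let $[X]$ be the class of finite sets whose cardinality is in $X$.

**COROLLARY 7.** $\overline{EX}^{[X]}\subseteq\overline{EX}^{[Y]}$ if and only if $\{j+d\mid j\in X\}\subseteq Y$ for some integer $d$. This condition is also necessary for $EX^{[X]}\subseteq EX^{[Y]}$.

*Proof:* We show that the condition is equivalent to patchability. Given $d\ge0$, let $F$ consist of the first $d$ nonmembers of $S$. Given $d<0$, every $S\in[X]$ has at least $-d$ members, and we let $F$ consist of the first $-d$.

Conversely, let $m=\min X$ and $S=\{0,\ldots,m-1\}$, and let $\Gamma$ produce $F$ from $S$. For $j\in X$, enlarge $S$ by $j-m$ points lying above $S$, $F$ and all questions asked by $\Gamma$. The output is still $F$, so $|S\triangle F|+j-m\in Y$. Take $d=|S\triangle F|-m$. ☒

The cases $X=\{n\}$, $Y=\{0\}$ and $X=\{0,\ldots,n+1\}$, $Y=\{0,\ldots,n\}$ are the partial function analogues of the repair theorem and the anomaly hierarchy of [3]. Corollary 7 also shows, for instance, that allowing any even number of errors is incomparable with allowing at most one.

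The second application shows that $K$ is exactly the right oracle. For a total function $g$, let $\mathcal B_g$ consist of the sets $\{\langle k,y\rangle\mid y\ge g(k)\}$ for $k\in\mathbb N$. Let $\mathcal B_0$ be this class for the zero function.

**COROLLARY 8.** $\overline{EX}^{\mathcal B_0}\subseteq\overline{EX}^{\mathcal B_g}$ if and only if $g$ is recursive in $K$.

*Proof:* For $S=\{\langle k,y\rangle\mid y\geq 0\}$, the only finite $F$ with $S\triangle F\in\mathcal B_g$ is $\{\langle k,y\rangle\mid y<g(k)\}$. The number $k$ can be read from any member of $S$. So patchability is equivalent to computing $g$ from $K$. ☒

## III. Inference with a bounded number of mind changes

Theorem 8 of [6] shows that $EX_{n+1}-EX_n^{\mathcal A}\neq\emptyset$ when there is an infinite recursive $\mathcal A$-fvimmune set. For classes of recursive sets that assumption is unnecessary, and the better learner can be held to any one recursive error set.

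**THEOREM 9.** For every recursive $L$, every class $\mathcal B$ of recursive sets and every $n$, $\overline{EX}_{n+1}^{\{L\}}-EX_n^{\mathcal B}\ne\emptyset$.

*Proof:* Let $\mathcal S$ consist of the partial recursive $\psi$ that are defined at some $i\le n+1$ and satisfy $\mathrm{Diff}(\psi,\varphi_{\psi(i)})=L$ for the largest such $i$. Conjecturing $\psi(i)$ for the largest $i\le n+1$ seen so far shows that $\mathcal S\in\overline{EX}_{n+1}^{\{L\}}$.

*Claim. Let $i\le n+1$, let $f$ be a finite function undefined at $i,\ldots,n+1$, and let $q$ be a program. Some $\psi\in\mathcal S$ extends $f$, is undefined at $i+1,\ldots,n+1$, and is such that $q$ has no recursive error set for $\psi$.*

Choose $b>n+1$ above $\mathrm{dom}\,f$. We define partial recursive $h$ and $g$ on the arguments $x\ge b$, with $g\simeq h$ outside $L$.

*Case 1. $\mathrm{dom}\,\varphi_q$ is infinite.* Choose an infinite recursive subset $R=\{x_0<x_1<\cdots\}$ of it with $x_0\geq b$. Let $X_0,X_1$ be disjoint, recursively inseparable r.e. sets. Put $h(x_k)=\varphi_q(x_k)+j$ for $k\in X_j$, and leave $h$ undefined elsewhere. On $L$, let $g(x)=\varphi_q(x)+2$ if $x\in R$, and $g(x)=0$ otherwise.

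*Case 2. $\mathrm{dom}\,\varphi_q$ is finite.* Put $h(b+k)=0$ for $k\in K$, and leave $h$ undefined elsewhere. On $L$, let $g(x)=1$.

In both cases $\mathrm{Diff}(h,g)=\{x\in L\mid x\ge b\}$. By the recursion theorem there is an $e$ such that $\varphi_e$ equals $g$ from $b$ on, and below $b$ differs from $f\cup\{(i,e)\}$ exactly at the members of $L$. Then $\psi=f\cup\{(i,e)\}\cup h$ belongs to $\mathcal S$. In Case 1, an error set of $q$ contains $x_k$ for $k\in X_1$ and omits $x_k$ for $k\in X_0$. In Case 2, it is a finite variant of $\{b+k\mid k\in K\}$. In neither case is it recursive, which proves the claim.

Now let $M$ witness $\mathcal S\in EX^{\mathcal B}$, and start with the empty sequence $\sigma$. For $i=0,\ldots,n+1$ in turn, apply the claim to the content of $\sigma$ and to $q=M(\sigma)$, using any program if $M(\sigma)={?}$. On a text for $\psi$ beginning with $\sigma$, the machine converges to a program different from $M(\sigma)$. Extend $\sigma$ along that text until this program appears. After the last round, $M$ has changed its mind at least $n+1$ times on a text for a member of $\mathcal S$. ☒

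**COROLLARY 10.** Let $\mathcal A\neq\emptyset$ and $\mathcal B$ be classes of recursive sets, with $\mathcal B$ closed under finite variation. Then $EX_m^{\mathcal A}\subseteq EX_n^{\mathcal B}$ if and only if $\mathcal A\subseteq\mathcal B$ and $m\le n$. The same holds for $\overline{EX}$.

*Proof:* Sufficiency is trivial. The two conditions are necessary by Theorems 1 and 9, respectively. ☒

## IV. Team inference

Following Smith [11], a set of functions is in $[1,n]EX^{\mathcal B}$ if there are $n$ IIMs such that each member is identified, in the sense of $EX^{\mathcal B}$, by at least one of them. Theorem 17 of [6] shows that a team allowed a fixed finite number of errors cannot match one machine allowed a regular set of errors. The next theorem gives such a separation for every bounded class.

**THEOREM 11.** Let $\mathcal B$ be bounded, and let $L$ be a recursive set with no finite variant in $\mathcal B$. There are a set $\mathcal S$ of partial recursive functions and a single program $p$ such that $\mathrm{Diff}(\psi,\varphi_p)=L$ for all $\psi\in\mathcal S$, but $\mathcal S\notin[1,n]EX^{\mathcal B}$ for every $n$.

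*Proof:* Let $\mathcal B\subseteq\{R_0,R_1,\ldots\}$. We first define a partial recursive $u$ by a wait and see argument. Consider the points $x\notin L$ in increasing order. Assign $x$ to the least pair $\langle i,j\rangle\le x$ that has no point yet and satisfies $x\in R_i$, if there is one, and put $u(x)\simeq\varphi_j(x)$. Leave $u$ undefined at all other points.

If $R_i-L$ is infinite, every pair $\langle i,j\rangle$ receives a point of $R_i-L$. That point is in no error set of $j$ for a function that coincides with $u$ outside $L$. Hence, for such a function, any error set that belongs to $\mathcal B$ has only finitely many members outside $L$.

Let $\mathcal S$ consist of the functions $u\cup h$, where $h$ is partial recursive with domain exactly $L$. Let $p$ be a program for $u$. Then $\mathrm{Diff}(\psi,\varphi_p)=L$ for all $\psi\in\mathcal S$.

Let a finite team be given. Let $\Sigma$ be the r.e. set of finite sequences whose content is single valued and, outside $L$, is contained in $u$. Call a machine *locked* at $\sigma\in\Sigma$ if no extension of $\sigma$ in $\Sigma$ changes its output. Choose $\sigma$ at which the number of locked machines is greatest. The other machines are then locked at no extension of $\sigma$ in $\Sigma$. Let $Q$ be the finite set of programs $q$ that are output at $\sigma$ by locked machines and for which $L\cap\mathrm{dom}\,\varphi_q$ is infinite. Using this finite information, extend $\sigma$ effectively in stages.

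*Begin Stage $i$.* For each machine that is not locked, search for an extension in $\Sigma$ that changes its output, and adopt it. For each $q\in Q$, find an $x\in L\cap\mathrm{dom}\,\varphi_q$ that is not yet an argument of the sequence. Append $(x,\varphi_q(x))$ if $x\in R_i$, and $(x,\varphi_q(x)+1)$ otherwise. Append the pairs of $u$ enumerated within $i$ steps. If $i\in L$ is not yet an argument, append $(i,0)$. Append a pause.

*End Stage $i$.*

Every stage ends, and the result is a text for some $\psi\in\mathcal S$. The machines that are not locked diverge on it. For $q\in Q$, stage $i$ ensures that $R_i$ is not an error set of $q$.

Any other program output at $\sigma$ by a locked machine is defined at only finitely many points of $L$. Each of its error sets therefore contains almost all of $L$. One belonging to $\mathcal B$ would have only finitely many members outside $L$, and so would be a finite variant of $L$, contrary to hypothesis. A machine locked on ? makes no conjecture. So the whole team fails on $\psi$. ☒

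**COROLLARY 12.** Let $\mathcal A$ be a class of recursive sets, and let $\mathcal B$ be bounded and closed under finite variation. For every $n\ge1$, $EX^{\mathcal A}\subseteq[1,n]EX^{\mathcal B}$ if and only if $\mathcal A\subseteq\mathcal B$.

*Proof:* Sufficiency is trivial. For necessity, apply Theorem 11 to any $L\in\mathcal A-\mathcal B$. ☒

Boundedness cannot be dropped here. If $\mathcal B$ is the class of all infinite recursive sets, then $EX^{\{\emptyset\}}\subseteq[1,2]EX^{\mathcal B}$. One machine follows the given learner and alters its program by adding 1 on an increasing sequence of points enumerated from that program's domain. This succeeds on infinite functions. The other conjectures the constant function one above the largest value seen, and succeeds on finite functions.

## V. Conclusions

For the learning of partial recursive functions, immunity is not what makes one class of decidable error sets more useful than another. Under the strong criterion, one such class can replace another exactly when finite patches can be found with the help of the halting problem. Under the basic criterion we have exact comparisons of classes of recursive sets in two situations: when the replacing class is closed under finite variation, and when both classes consist of finite sets and are closed under subsets. Outside these situations we have only necessary conditions for the basic criterion, and a full characterization remains open.
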